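# One TBox for Unboundedly Many Contexts in Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** NdTerms represents contextual knowledge in one ontology by copying the TBox for every context. NdFluents copies only the individuals, but it can be unsound when the TBox has nominals. We ask whether the TBox can be rewritten once, independently of the data and of the number of contexts, so that NdFluents data is consistent exactly when every context is. Our data consists of concept literals, role assertions and inequalities, different contexts are declared disjoint, and numbers are written in binary. We show that every $\mathcal{SROIQ}$ TBox has such a rewriting, and one without nominals. The worst-case size of a smallest rewriting in $\mathcal{SROIQ}$ is exponential for $\mathcal{SHOIQ}$, doubly exponential for $\mathcal{SHOIQ}$ with role disjointness, and triply exponential for $\mathcal{SROIQ}$. It is polynomial for $\mathcal{SHIQ}$, $\mathcal{SHOI}$ and $\mathcal{SHOQ}$. If transitive closure is allowed in existential and universal restrictions, a TBox of four axioms has no rewriting, even in $\mathcal{SROIQ}$ extended in this way.

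## 1 Introduction

Knowledge that holds only in a context can be handled by a dedicated logic, in the tradition of McCarthy [10], or encoded in an ordinary one. For OWL, Welty and Fikes [15] encode time by cutting individuals into temporal slices, and NdFluents [2] does the same for arbitrary contexts. Zimmermann and Giménez-García [16] formalized such encodings for Description Logics (DLs). They require *soundness* (consistent knowledge stays consistent) and *inconsistency preservation* (inconsistent knowledge stays inconsistent). Their encoding, NdTerms, renames concepts and roles as well as individuals.

With NdTerms, contexts that use the same TBox each receive a copy of it. With NdFluents, a new context adds only data. However, the nominals of the TBox are then common to all contexts, so facts from different contexts may clash. The obvious remedy is to give each context its own instance of every nominal and to require that related slices lie in the same context. As noted in [2, Sect. 3.4], OWL cannot express this requirement.

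*This paper determines when one finite ontology can nevertheless serve any number of contexts, and how large it must be.* We say that such an ontology *shares* the TBox. For the data described in Sect. 3, with numbers in binary, the results are as follows.

| Logic of the TBox | Worst-case size of a smallest sharing $\mathcal{SROIQ}$ ontology |
|---|---|
| $\mathcal{SHIQ}$, $\mathcal{SHOI}$, $\mathcal{SHOQ}$ | polynomial |
| $\mathcal{SHOIN}$, $\mathcal{SHOIQ}$ | exponential |
| $\mathcal{SHOIQ}$ with role disjointness | doubly exponential |
| $\mathcal{SROIQ}$ | triply exponential |
| $\mathcal{ALCOIF}$ with $\exists R^*.C$ | none need exist |

In the three middle rows, the upper and lower bounds agree up to a polynomial in the top exponent. The ontologies we construct do have models in which roles cross between contexts. We show that a proper model of each context can be rebuilt from any such model.

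Sect. 2 fixes notation and Sect. 3 defines sharing. Sect. 4 presents the general construction, called *NdCore*, and Sect. 5 gives smaller ones for fragments. Sect. 6 proves the lower bounds and the impossibility result. Sect. 7 compares other approaches, and Sect. 8 concludes.

## 2 Preliminaries

We use $\mathcal{SROIQ}$ [6], the logic behind OWL 2 DL, and its usual fragments, without datatypes or keys. Its fragment $\mathcal{SRIQ}$ has neither nominals nor the universal role. There is no unique name assumption, and models may be infinite.

An *ontology* is a finite set of axioms. A *TBox* is an ontology of concept and role axioms. An *ABox* is a finite set of assertions $A(a)$, $\neg A(a)$, $R(a,b)$ and $a\neq b$, where $A$ is a concept name. A *role* is a role name or its inverse. The size $|O|$ of an ontology counts numbers in binary. We put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

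A TBox is *normal* if its axioms have the following forms, where $A$, $B$ and $O_o$ are concept names:

- **(N1)** $\top\sqsubseteq C$, with $C$ a Boolean combination of concept names;
- **(N2)** $A\sqsubseteq{\geq}k\,R.B$ or $A\sqsubseteq{\leq}k\,R.B$;
- **(N3)** $R\sqsubseteq S$ or $\mathsf{Dis}(R,S)$;
- **(N4)** $A\equiv\exists R.\mathsf{Self}$;
- **(N5)** $O_o\equiv\{o\}$, one axiom for each individual $o$ of the TBox.

We rely on the standard structural transformation and elimination of role chains [8, 11].

**Fact 1.** *From a $\mathcal{SROIQ}$ ontology $O$ one can compute a normal TBox $U$ with the following properties.*

1. *Every model of $O$ expands to a model of $U$. Every model of $U$ becomes a model of $O$ when some roles are enlarged. So $O$ and $U$ are consistent with the same ABoxes that avoid the fresh names.*
2. *$|U|$ is at most exponential in a polynomial of $|O|$. It is polynomial if all role chains in $O$ are transitivity axioms.*
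3. *The number of axioms (N2) with $k\geq1$ is linear in $|O|$, and each has $k\leq 2^{|O|}$.*

Item 3 holds because eliminating chains adds only universal restrictions, which have $k=0$. For $\mathcal{SHOIQ}$ TBoxes, no $\mathsf{Dis}$ or $\mathsf{Self}$ is introduced. The fragments $\mathcal{SHIQ}$, $\mathcal{SHOI}$ and $\mathcal{SHOQ}$ are preserved too, reading ${\geq}1$ and ${\leq}0$ as ordinary quantifiers.

Fix a normal TBox of size $n$ and an interpretation. The *type* of an element is the set of concept names of the TBox that contain it. The *loops* of $x$ are the roles containing $(x,x)$. An *edge* is a pair $(x,y)$ of distinct elements related by some role of the TBox, and $y$ is then a *neighbour* of $x$. Its *edge type* is $\tau=(\pi,\rho,\pi')$, where $\pi,\pi'$ are the types of $x,y$ and $\rho$ is the set of roles containing $(x,y)$. The reverse edge has edge type $\tau^-$. There are at most $e=2^{4n}$ edge types.

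In a model, every axiom $\alpha$ of form (N2) gives each element $x$ a *support* $W_\alpha(x)$. If $x$ is not in $A$, the support is empty. Otherwise it consists of all $R$-successors of $x$ in $B$ for an at-most axiom, and of $k$ chosen ones for an at-least axiom. Let $W(x)=\bigcup_\alpha W_\alpha(x)$. The *weight* $q\leq 2^n$ of the TBox is the sum of its numbers $k$, so $|W(x)|\leq q$.

## 3 Sharing a TBox among Contexts

A context is named by an *anchor* $c$, and the *slice* of an individual $a$ in it is named $a@c$. Anchors and slices are reserved names. We abbreviate the roles `isInContext` and `isContextualPartOf` of [16] to $\mathtt{in}$ and $\mathtt{partOf}$. They do not occur in the TBox to be shared.

**Definition 1 (Slicing).** A *family* for a TBox $T$ is a finite non-empty collection $\mathfrak F=(\mathcal A_c)_c$ of non-empty ABoxes over the concept and role names of $T$, indexed by anchors. Its *slicing* $\mathsf{Sl}(\mathfrak F)$ contains:

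1. the assertions of each $\mathcal A_c$, with every individual $a$ replaced by $a@c$;
2. $\mathtt{in}(a@c,c)$ and $\mathtt{partOf}(a@c,a)$ for every individual $a$ of $\mathcal A_c$;
3. inequalities between slices of different contexts, and between each anchor and every other individual name in items 1 and 2.

Items 1 and 2 are the NdFluents encoding, and item 3 keeps the contexts apart. Our constructions are correct with or without item 3. The negative results of Sect. 6 use it.

**Definition 2 (Sharing).** An ontology $O$ *shares* $T$ if, for every family $\mathfrak F$:

- *(soundness)* if every $T\cup\mathcal A_c$ is consistent, then $O\cup\mathsf{Sl}(\mathfrak F)$ is consistent;
- *(inconsistency preservation)* if some $T\cup\mathcal A_c$ is inconsistent, then $O\cup\mathsf{Sl}(\mathfrak F)$ is inconsistent.

*Example 1.* Let $T=\{\mathtt{Champion}\sqsubseteq\{\mathtt{holder}\}\}$. One context says that $\mathtt{france}$ is a $\mathtt{Champion}$ and $\mathtt{European}$. Another says that $\mathtt{brazil}$ is a $\mathtt{Champion}$ and not $\mathtt{European}$. Each is consistent with $T$, but in the slicing $T$ identifies the two champions. So $T$ does not share itself.

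By Fact 1, either side of Definition 2 may be replaced by its normal form. Sharing also preserves atomic inferences.

**Proposition 1 (Inference preservation).** *Let $O$ share $T$, let all ABoxes of $\mathfrak F$ be consistent with $T$, and let $a,b$ occur in $\mathcal A_c$. For each concept name $A$ of $T$, we have $T\cup\mathcal A_c\models A(a)$ iff $O\cup\mathsf{Sl}(\mathfrak F)\models A(a@c)$. The same holds for $a=b$ and $a@c=b@c$.*

*Proof.* Apply Definition 2 after adding $\neg A(a)$, or $a\neq b$, to $\mathcal A_c$. ∎

## 4 The NdCore Approach

**Theorem 1 (Existence of sharing ontologies).** *Every normal TBox of size $n$ is shared by a computable $\mathcal{SRIQ}$ ontology of size $\exp_2(O(n))$. Hence doubly exponential size suffices for $\mathcal{SHOIQ}$ with role disjointness, and triply exponential size suffices for $\mathcal{SROIQ}$.*

We fix a normal TBox $T$ of size $n$, give the axioms, and then prove the two required properties. Types and edges always refer to the signature of $T$.

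### 4.1 Axioms of NdCore

We first relativize $T$, as in [16], and replace each nominal by a concept with one instance per context. The *members* of an element are its $\mathtt{in}$-predecessors, and $\mathsf{Ctx}$ abbreviates $\exists\mathtt{in}^-.\top$.

**Definition 3 (Base axioms).** Let $\mathsf{Part}$ be a fresh concept name and $V$ a fresh role name. The *base axioms* are:

- $\mathsf{Part}\sqsubseteq C$ for each axiom $\top\sqsubseteq C$ of form (N1), and the axioms (N2)–(N4) unchanged;
- $A\sqsubseteq\mathsf{Part}$ and $\exists R.\top\sqsubseteq\mathsf{Part}$ for all concept names $A$ and roles $R$ of $T$, and $\exists\mathtt{in}.\top\sqsubseteq\mathsf{Part}$;
- $V$ is symmetric and transitive, and includes $\mathtt{in}$ and all roles of $T$;
- $\mathsf{Ctx}\sqsubseteq{=}1\,\mathtt{in}^-.O_o$ and $(\forall\mathtt{partOf}^-.O_o)(o)$ for each individual $o$ of $T$.

*Example 2.* These axioms are not enough. The ABox $\{A(a),\neg B(o)\}$ contradicts $A\sqsubseteq\exists R.(\{o\}\sqcap B)$. The base axioms, however, let $a@c$ take as its $R$-successor an instance of $O_o$ that is not a member of $c$. Adding $R\circ\mathtt{in}\sqsubseteq\mathtt{in}$ for all roles would prevent this, but $\mathcal{SROIQ}$ would then forbid counting over $\mathtt{in}$.

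We write $\mathsf{Unif}(D,C)$ for $D\sqcap C\sqsubseteq\forall V.(\neg D\sqcup C)$. It says that the instances of $D$ in one $V$-class agree on $C$. A type $\pi$ also denotes the conjunction of $\mathsf{Part}$, the names in $\pi$, and the negations of the other concept names of $T$.

**Definition 4 (Marking axioms).** For each edge type $\tau=(\pi,\rho,\pi')$, take a fresh irreflexive role $r_\tau$ with domain $\pi$ and range $\pi'$. State $r_\tau^-\sqsubseteq r_{\tau^-}$, $r_\tau\sqsubseteq R$ for $R\in\rho$, and $\mathsf{Dis}(r_\tau,R)$ for the other roles $R$ of $T$.

For each axiom $\alpha=(A\sqsubseteq{\geq}k\,R.B)$ and each $\tau$, take $k$ fresh, pairwise disjoint subroles $r_{\alpha,1,\tau},\dots,r_{\alpha,k,\tau}$ of $r_\tau$. For $1\leq j\leq k$, state
$$A\sqsubseteq\bigsqcup\{\exists r_{\alpha,j,\tau}.\top \mid \tau=(\pi,\rho,\pi'),\ R\in\rho,\ B\in\pi'\},$$
with the extra disjunct $B\sqcap\exists R.\mathsf{Self}$ when $j=1$.

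We call the pairs in $r_\tau$ *marked*. They are edges of type exactly $\tau$, and every at-least axiom is witnessed by marked edges and possibly a loop. The marking axioms have size $2^{O(n)}$.

**Definition 5 (NdCore).** Let $N=n(q+1)^{e+1}$. Take a fresh role name $E$ and fresh concept names $\mathsf{Core},\mathsf{Id}_1,\dots,\mathsf{Id}_N$, and write $\mathsf{Id}$ for $\bigsqcup_i\mathsf{Id}_i$. The ontology $\mathsf{NdCore}(T)$ consists of the base axioms, the marking axioms, and the following, for all $i$.

- **(C1)** The $\mathsf{Id}_i$ are pairwise disjoint, $O_o\sqsubseteq\mathsf{Core}\sqsubseteq\mathsf{Id}\sqsubseteq\mathsf{Part}$, and $\mathsf{Ctx}\sqcap\exists V.\mathsf{Id}_i\sqsubseteq{=}1\,\mathtt{in}^-.\mathsf{Id}_i$.
- **(C2)** $R\sqsubseteq E$ for all roles $R$ of $T$, $\mathsf{Part}\sqsubseteq\exists E.\mathsf{Self}$, and $\top\sqsubseteq{\leq}1\,E.\mathsf{Id}_i$.
- **(C3)** $\mathsf{Unif}(\mathsf{Id}_i,C)$, where $C$ is $\mathsf{Core}$, a concept name of $T$, or $\exists R.\mathsf{Id}_j$ for a role $R$ of $T$.
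- **(C4)** $\mathsf{Core}\sqcap A\sqsubseteq{\geq}k\,R.(B\sqcap\mathsf{Id})$ for each axiom $A\sqsubseteq{\geq}k\,R.B$ of $T$, and $\mathsf{Core}\sqcap A\sqsubseteq\forall R.(\neg B\sqcup\mathsf{Id})$ for each axiom $A\sqsubseteq{\leq}k\,R.B$ of $T$.
- **(C5)** $\neg\mathsf{Core}\sqcap\exists r_\tau.\neg\mathsf{Core}\sqsubseteq\exists V.(\neg\mathsf{Core}\sqcap\exists r_\tau.\neg\mathsf{Id})$ for each edge type $\tau$.

The only non-simple role is $V$, so this is a $\mathcal{SRIQ}$ ontology. Its size is polynomial in $N$ and $2^n$, as Theorem 1 requires. The core plays the part of the new nominals in the $\mathcal{SHOIQ}$ tableau [5], but its size must not depend on the data.

### 4.2 Soundness of NdCore

Suppose each $T\cup\mathcal A_c$ has a model $\mathcal I_c$. The *standard interpretation* is the disjoint union of these models, together with one new element for each anchor and each unsliced individual name. We interpret:

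- $a@c$ as $a^{\mathcal I_c}$, and $\mathtt{partOf}$ as exactly the asserted pairs;
- $\mathsf{Part}$ as the union of the domains $\Delta^{\mathcal I_c}$;
- $\mathtt{in}$ so that the members of $c$ are the elements of $\Delta^{\mathcal I_c}$;
- $V$ as the union of the sets $(\Delta^{\mathcal I_c}\cup\{c\})^2$.

This satisfies $\mathsf{Sl}(\mathfrak F)$ and the base axioms. It satisfies the marking axioms once all edges are marked and the witnesses of each at-least axiom are numbered, with a loop first if one is used. The following lemma provides the core.

**Lemma 1 (Bounded cores).** *Every model of $T$ has a set $K$ containing all $o^{\mathcal I}$, for $o$ in $T$, such that $K'=K\cup\bigcup_{x\in K}W(x)$ has at most $N$ elements and the following holds. If an edge of type $\tau$ has both ends outside $K$, then some edge $(x,y)$ of type $\tau$ has $x\notin K$ and $y\notin K'$.*

*Proof.* Start with the at most $n$ elements $o^{\mathcal I}$. If the condition fails for some $\tau$, replace $K$ by $K'$. From then on, no edge of type $\tau$ has both ends outside $K$. So there are at most $e$ replacements, and each multiplies $|K|$ by at most $q+1$. ∎

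*Proof (Theorem 1, soundness).* In each $\mathcal I_c$, let $\mathsf{Core}$ be $K$ and give the elements of $K'$ pairwise different concepts $\mathsf{Id}_i$. Let $E$ relate all elements of $\mathcal I_c$. Each $\mathsf{Id}_i$ has at most one instance per $V$-class, which gives (C1)–(C3). The definition of $K'$ gives (C4), and Lemma 1 gives (C5). ∎

### 4.3 Inconsistency Preservation

*Proof (Theorem 1, inconsistency preservation).* Let $\mathcal J$ be a model of $\mathsf{NdCore}(T)\cup\mathsf{Sl}(\mathfrak F)$ and let $c$ be an anchor. We build a model $\mathcal I$ of $T\cup\mathcal A_c$.

Let $h=c^{\mathcal J}$ and let $H$ be its $V$-class. All elements of $\mathcal J$ used below lie in $H$. Whenever $\mathsf{Id}_i$ meets $H$, axiom (C1) gives $h$ a unique member $k_i$ in $\mathsf{Id}_i$. For all roles $R$ of $T$,
$$k_i\in(\exists R.\mathsf{Id}_j)^{\mathcal J}\iff k_j\in(\exists R^-.\mathsf{Id}_i)^{\mathcal J}.\tag{1}$$
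Indeed, an $R$-successor of $k_i$ in $\mathsf{Id}_j$ lies in $\exists R^-.\mathsf{Id}_i$, so $k_j$ does too, by (C3). The converse is symmetric.

Suppose $\tau$ is the type of a marked edge between non-core elements of $H$. By (C5), we can fix a marked edge $(x_\tau,y_\tau)$ of type $\tau$ in $H$, with $x_\tau$ outside $\mathsf{Core}$ and $y_\tau$ outside $\mathsf{Id}$.

*Construction.* Let $D$ consist of the $k_i$ and the interpretations of the slices of $c$. The domain of $\mathcal I$ consists of $D$ and of copies of elements $y_\tau$. Each element $u$ has an *original* $\bar u$ in $\mathcal J$, with $\bar u=u$ on $D$. It inherits from $\bar u$ its type, its loops, and its membership in $\mathsf{Core}$ and $\mathsf{Id}$. Thus the only elements in $\mathsf{Id}$ are the $k_i$. The edges are given by three rules.

1. Between non-core elements of $D$, keep the edges of $\mathcal J$.
2. For a core element $k_i$ and any $u\neq k_i$, put $(u,k_i)\in R^{\mathcal I}$ iff $\bar u\in(\exists R.\mathsf{Id}_i)^{\mathcal J}$.
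3. Let $u$ be non-core, and let $(\bar u,y)$ be a marked edge of type $\tau$ with $y$ non-core. Create a new copy of $y_\tau$ and join $u$ to it by an edge of type $\tau$. Skip this if $u,y\in D$, or if $u$ was itself created for an edge type $\sigma$ and $y=x_\sigma$.

Rule 3 is applied once to each pair $(u,y)$, including those where $u$ is a copy. By (1), rule 2 is unambiguous when both elements are core. By (C2) and (C3), any edge it creates has the type of the edge from $\bar u$ to its unique neighbour in $\mathsf{Id}_i$.

*The ABox and the axioms other than (N2).* Each element has the type and loops of an instance of $\mathsf{Part}$, and each edge type of $\mathcal I$ occurs in $\mathcal J$. So (N1), (N3) and (N4) hold. The instances of $O_o$ in $\mathcal I$ are core, hence members of $h$. Exactly one member of $h$ is in $O_o$, and it belongs to $D$. Interpreting $o$ as this member gives (N5).

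Interpret each individual $a$ of $\mathcal A_c$ as $(a@c)^{\mathcal J}$. The last base axiom ensures that this agrees with the choice for $o$. Rules 1 and 2 keep all edges of $\mathcal J$ inside $D$, so $\mathcal I\models\mathcal A_c$.

*Axioms (N2) at a non-core element $u$.* Map the neighbours of $u$ to neighbours of $\bar u$ as follows:

- a neighbour from rule 1 goes to itself;
- a core neighbour $k_i$ goes to the neighbour of $\bar u$ in $\mathsf{Id}_i$, which is core;
- a copy created for $(u,y)$ goes to $y$;
- if $u$ was created for the edge type $\sigma$, its parent goes to $x_\sigma$.

This map preserves edge types. The exceptions in rule 3 make it injective, so the at-most axioms hold. Its image contains all core neighbours of $\bar u$ and the ends of all marked edges from $\bar u$, so the at-least axioms hold.

*Axioms (N2) at a core element $k_i$.* For all $j$, we have $(k_i,k_j)\in R^{\mathcal I}$ iff $k_i\in(\exists R.\mathsf{Id}_j)^{\mathcal J}$. This follows from rule 2 and (1) when $j\neq i$, and from (C2) when $j=i$. By (C2) and (C3), $k_i$ therefore has the same number of $R$-successors in $B\sqcap\mathsf{Id}$ in $\mathcal I$ as in $\mathcal J$. With (C4), this gives the at-least axioms.

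Now consider $A\sqsubseteq{\leq}k\,R.B$ with $k_i$ in $A$, and let $u\neq k_i$ be an $R$-successor of $k_i$ in $B^{\mathcal I}$. By rule 2, $\bar u$ is an $R$-successor in $\mathcal J$ of an instance of $\mathsf{Id}_i$. That instance lies in $\mathsf{Core}\sqcap A$ by (C3), so $\bar u$ lies in $\mathsf{Id}$ by (C4). Hence the count above covers all $R$-successors of $k_i$ in $B^{\mathcal I}$, and there are at most $k$. ∎

## 5 Smaller Ontologies for Fragments

### 5.1 TBoxes without Role Disjointness

**Theorem 2 (Sharing in $\mathcal{SHOIQ}$).** *Every $\mathcal{SHOIQ}$ TBox is shared by a $\mathcal{SRIQ}$ ontology of exponential size.*

Here a context counts its members instead of naming them. The colouring and the balance conditions are adapted from Pratt-Hartmann's analysis of two-variable logic with counting [12]. We show that an anchor only needs to check them up to a fixed threshold.

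*Proof.* Normalize the TBox, which introduces no $\mathsf{Dis}$ and no (N4). Replace each axiom $A\sqsubseteq{\geq}k\,R.B$ by $R'\sqsubseteq R$, $A\sqsubseteq{\geq}k\,R'.B$ and $A\sqsubseteq{\leq}k\,R'.B$, with $R'$ fresh. Call the result $T$ and its size $n$. Add to its signature $2n+3$ unconstrained concept names, whose combinations are *colours*.

An edge type $(\pi,\rho,\pi')$ is *counted* if some axiom $A\sqsubseteq{\leq}k\,R.B$ has $A\in\pi$, $R\in\rho$ and $B\in\pi'$. An edge type $\tau$ is *mutual* if both $\tau$ and $\tau^-$ are counted. The *features* are the types and the concepts $F_\tau=\exists r_\tau.\top$ for mutual $\tau$. Let $d=2^{O(n)}$ be their number, and let $t=2^{d^2}>d^d$.

Take the base and marking axioms, a fresh role $L$ with $r_\tau\sqsubseteq L$ for all counted $\tau$, and the following axioms.

- **(L1)** $\pi\sqsubseteq\neg\exists L.\pi$ for each type $\pi$, and $F_\tau\sqsubseteq{\leq}1\,L.\pi'$ for each mutual $\tau=(\pi,\rho,\pi')$.
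- **(L2)** $\mathsf{Ctx}\sqcap\exists V.({\geq}k\,L.\pi)\sqsubseteq{\geq}k\,\mathtt{in}^-.\pi$ for each type $\pi$ and $1\leq k\leq q$.
- **(L3)** For each mutual $\tau$, the numbers of members that an instance of $\mathsf{Ctx}$ has in $F_\tau$ and in $F_{\tau^-}$ are equal or both at least $t$.

To write (L3), partition each $F_\tau$ into fresh concepts $F_{\tau,j}$ for $0\leq j<d^2$. Require that both numbers are at least $t$, or else that for every $j$ the numbers of members in $F_{\tau,j}$ and $F_{\tau^-,j}$ are both $0$ or both $2^j$. The total size is $2^{O(n)}$.

*Soundness.* In each $\mathcal I_c$, consider the digraph joining $x$ to every other element of $W(x)\cup W(W(x))$. Its out-degree is at most $q+q^2$. Its finite subgraphs can therefore be properly coloured with $2(q+q^2)+1$ colours, and by compactness so can the whole graph. Use this colouring in the standard interpretation, and let $L$ consist of the counted edges. The colouring gives (L1), and (L2) is immediate. The edges of a mutual type $\tau$ form a bijection between $F_\tau$ and $F_{\tau^-}$ in $\mathcal I_c$, which gives (L3).

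*Inconsistency preservation.* Let $\mathcal J$ be a model of these axioms and the slicing, and let $h=c^{\mathcal J}$. For each feature, count the members of $h$ that have it. One of the $d+1$ intervals $(d^j,d^{j+1}]$, $0\leq j\leq d$, contains none of the $d$ counts. Write it as $(s,ds]$. Call a feature *small* if its count is at most $s$, and *large* otherwise. At most $ds$ members have a small feature. So each large feature belongs to some member whose features are all large.

Let $D$ be the finite set of members that interpret a slice of $c$ or have a small feature. For each large feature, add countably infinitely many copies of a member as just described. Call the resulting set $\Delta$. Its elements $u$ inherit features and loops from their originals $\bar u$. In $\Delta$, small features keep their counts and large features are countably infinite. Since $s<t$, (L3) shows that $F_\tau$ and $F_{\tau^-}$ have the same cardinality in $\Delta$.

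A *link* of $u$ is a marked edge $(\bar u,y)$ of counted type. Each element has at most $q$ links. A link is *closed* if $u,y\in D$, and its *target* is then $y$. The other links are *open*, and we give them targets in $\Delta$.

- Let $\tau$ be mutual. By (L1), each element with feature $F_\tau$ has exactly one link of type $\tau$, and $\tau\neq\tau^-$ if such an element exists. The closed links pair off finitely many elements of $F_\tau$ with elements of $F_{\tau^-}$. Choose a bijection between the remaining ones. Use it for $\tau$ and its inverse for $\tau^-$.
- Suppose $u$ has $k$ links to elements of type $\pi'$, none of them mutual. By (L2), $\Delta$ has at least $k$ elements of type $\pi'$. Give the open links targets of this type so that all $k$ targets differ.

By (L1), these cases cover all links, and the links of $u$ have pairwise different targets other than $u$. Define $\mathcal I$ on $\Delta$ by keeping the edges of $\mathcal J$ inside $D$ and, for each open link of $u$, adding its roles from $u$ to its target. A pair may receive roles from several sources. This preserves role inclusions, and there are no disjointness axioms to violate.

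Interpret individuals as in Sect. 4.3. Then $\mathcal A_c$ and (N1) hold. So does (N5), because the types containing $O_o$ are small. The at-least axioms hold because their marked witnesses are links.

Finally, consider $A\sqsubseteq{\leq}k\,R.B$, an element $u$ in $A$, and an $R$-successor $v\neq u$ in $B$. If $R(u,v)$ comes from an open link of $v$, that link is mutual, so $R(u,v)$ also comes from an open link of $u$. Hence there are two cases. If $u,v\in D$ and $(u,v)\in R^{\mathcal J}$, send $v$ to itself. Otherwise $v$ is the target of an open link $(\bar u,y)\in R^{\mathcal J}$, and we send $v$ to $y$. This is an injection into the $R$-successors of $\bar u$ in $B$ other than $\bar u$. So the axiom holds. ∎

### 5.2 TBoxes without Nominals, Inverses or Counting

**Proposition 2 (Polynomial cases).** *Every TBox in $\mathcal{SHIQ}$, $\mathcal{SHOI}$ or $\mathcal{SHOQ}$ is shared by a $\mathcal{SHIQ}$ ontology of polynomial size.*

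*Proof.* Normalize, and take the base axioms with $\mathsf{Unif}(O_o,A)$ for all individuals $o$ and concept names $A$. For $\mathcal{SHOQ}$, also add $R\sqsubseteq E$ for all role names of the TBox, and $\top\sqsubseteq{\leq}1\,E.O_o$. The standard interpretation gives soundness.

Conversely, take $\mathcal J$, $h$ and $H$ as before. Let $f$ send each instance of $O_o$ in $H$ to the member of $h$ in $O_o$, and fix the other instances of $\mathsf{Part}$ in $H$. By uniformity, $f$ is well defined and preserves types. It fixes all members of $h$. We take its image as the domain of a model of the context.

For $\mathcal{SHIQ}$, $f$ is the identity and we keep the roles. For $\mathcal{SHOI}$, let $R$ consist of the pairs $(f(x),f(y))$ with $(x,y)\in R^{\mathcal J}$. This preserves the restrictions ${\geq}1$ and ${\leq}0$. For $\mathcal{SHOQ}$, keep only those pairs where $x=f(x)$. The extra axioms make $f$ injective on the successors of $x$, so all counts are preserved. ∎

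## 6 The Cost of Unboundedly Many Contexts

**Theorem 3 (Lower bounds).** *For $k=1,2,3$ there are TBoxes $T^k_n$ of size polynomial in $n$ such that every $\mathcal{SROIQ}$ ontology sharing $T^k_n$ has size $\Omega(\exp_k(n-1))$. Here $T^1_n$ is in $\mathcal{SHOIN}$, $T^2_n$ is in $\mathcal{SHOIN}$ with one role disjointness axiom, and $T^3_n$ is in $\mathcal{SROIQ}$.*

The proof moves slices between two contexts that the ontology cannot tell apart. This is an edge-switching argument of the kind used for monadic NP [1].

### 6.1 Exchanging Slices

Let $O$ share a TBox $T$, and let $U$ be the normal form of $O$. In this section, types, supports and the weight $q$ refer to $U$. We identify slices with their interpretations. Let $\mathcal A$ be an ABox that is consistent with $T$ and declares all its individuals different. A *copy* $\mathcal A'$ of $\mathcal A$ replaces each individual $a$ not occurring in $T$ by a new name $a'$. For the individuals of $T$ we put $a'=a$.

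**Lemma 2 (Twin contexts).** *There are contexts $c,c'$, holding $\mathcal A$ and a copy $\mathcal A'$, and a model $\mathcal J$ of $U$ and their slicing, such that for $h=c^{\mathcal J}$ and $h'=c'^{\mathcal J}$:*

1. *$h$ and $h'$ have the same type;*
2. *$a@c\in W_\alpha(h)$ iff $a'@c'\in W_\alpha(h')$, for all $a$ and $\alpha$;*
3. *$W(h)$ contains no slice of $c'$, and $W(h')$ contains no slice of $c$.*

*Here $\mathcal A$ may first be replaced by a copy of itself.*

*Proof.* By soundness, the slicing of any number of copies of $\mathcal A$ is consistent with $U$. With enough copies, the pigeonhole principle gives $2q+2$ contexts that pairwise satisfy items 1 and 2. The support of an anchor meets the slices of at most $q$ contexts. So at most $q(2q+2)<\binom{2q+2}{2}$ pairs violate item 3. ∎

Let $Y$ be a set of slices in $c$ and $c'$ of individuals not occurring in $T$. Obtain $\mathcal J^Y$ from $\mathcal J$ by exchanging the roles of $(h,y)$ with those of $(h',y)$, for every $y\in Y$.

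The *mixture* $\mathcal A^Y$ has the individuals of $\mathcal A$ whose slices are outside $Y$, and those of $\mathcal A'$ whose slices are in $Y$. It contains all assertions of $\mathcal A\cup\mathcal A'$ that mention only these individuals, and it declares them all different.

**Lemma 3 (Exchange).** *Suppose $|W_\alpha(h)\cap Y|=|W_\alpha(h')\cap Y|$ for every axiom $\alpha$ of form (N2). Then $\mathcal J^Y\models U$, and $\mathcal A^Y$ is consistent with $T$.*

*Proof.* Types and loops are unchanged. No new edge type appears, since $h$ and $h'$ have the same type. For the same reason, every other element keeps its number of $R$-successors in each concept name.

For $h$, the set $(W_\alpha(h)\setminus Y)\cup(W_\alpha(h')\cap Y)$ has the size of $W_\alpha(h)$. If $\alpha$ applies to $h$, this set consists of $R$-successors of $h$ in $B$ in $\mathcal J^Y$, and it contains all of them when $\alpha$ is an at-most axiom. The case of $h'$ is symmetric. So $\mathcal J^Y\models U$.

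Now interpret each new name $a'@c$ as $a'@c'$. Then $\mathcal J^Y$ satisfies the slicing of the single context $c$ holding $\mathcal A^Y$. The $\mathtt{in}$-assertions hold by construction, and no other role assertion involves $h$ or $h'$. Inconsistency preservation gives the second claim. ∎

### 6.2 Proof of the Lower Bounds

We need TBoxes that bound a concept by a very large finite number. We use binary trees of large depth, as in [4], and Kazakov's counter [8].

**Lemma 4 (Large finite concepts).** *There are TBoxes $\Theta_n$ in $\mathcal{SHOIN}$ and $\Theta'_n$ in $\mathcal{SROIQ}$, of size polynomial in $n$, such that the cardinality of a concept name $B$ in their models has a finite maximum $M$. We have $M\geq\exp_2(n)-1$ for $\Theta_n$ and $M\geq\exp_3(n)$ for $\Theta'_n$.*

*Proof.* Both TBoxes contain
$$\top\sqsubseteq\forall P.B\sqcap{\leq}2\,P^-.\top,\qquad B\sqcap\neg\mathsf{End}\sqsubseteq\exists P.\top,\qquad B\sqcap\mathsf{End}\sqsubseteq\{o\}.$$
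They also contain the usual axioms making $n$ concept names count modulo $2^n$ along $P$. Let $\mathsf{First}$ and $\mathsf{Last}$ denote the values $0$ and $2^n-1$. In $\Theta_n$, $\mathsf{End}$ stands for $\mathsf{Last}$.

In $\Theta'_n$, $\mathsf{End}$ stands for $\mathsf{Last}\sqcap\mathsf{Bit}\sqcap\mathsf{Carry}$, and we add:

- $P\sqsubseteq P_0$, and $P_i\circ P_i\sqsubseteq P_{i+1}$ for $i<n$;
- $B\sqcap\mathsf{First}\sqsubseteq\mathsf{Carry}$;
- for $x$ outside $\mathsf{Last}$, each $P$-successor of $x$ is in $\mathsf{Carry}$ iff $x$ is in $\mathsf{Bit}\sqcap\mathsf{Carry}$;
- each $P_n$-successor of $x$ is in $\mathsf{Bit}$ iff $x$ is in exactly one of $\mathsf{Bit}$ and $\mathsf{Carry}$.

Along a $P$-path, successive blocks from $\mathsf{First}$ to $\mathsf{Last}$ then hold successive numbers modulo $\exp_2(n)$. The block holding the largest number finishes in $\mathsf{End}$.

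In both cases, every instance of $B$ has a $P$-path of bounded length to $o$. As each element has at most two $P$-predecessors, $B$ has bounded cardinality. A complete binary tree directed towards its root $o$, labelled level by level, is a model. It has $2^n$ levels for $\Theta_n$ and $2^n\exp_2(n)$ levels for $\Theta'_n$. ∎

*Proof (Theorem 3).* Let $T^1_n=\Theta_n$, and let $\mathcal A$ assert $B(b_1),\dots,B(b_M)$ for $M$ different individuals. Take twin contexts. If $q<M$, some slice $b_i'@c'$ lies outside $W(h')$, and by Lemma 2 also outside $W(h)$. Let $Y$ consist of this slice. The mixture has $M+1$ different instances of $B$, which contradicts Lemma 3. So $q\geq M$, and Fact 1 gives $|O|=\Omega(2^n)$.

Obtain $T^2_n$ from $\Theta_n$, and $T^3_n$ from $\Theta'_n$, by adding
$$G\sqsubseteq\exists R.B,\qquad \top\sqsubseteq{\leq}1\,R^-.\top,\qquad \mathsf{Dis}(R,S).$$
Let $\mathcal A$ have $2M$ different individuals $a_i,b_i$ and the assertions
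$$G(a_i),\quad B(b_i),\quad R(a_i,b_i),\quad S(a_i,b_j)\ \text{ for } i\neq j.$$
It is consistent with the TBox: add new elements $a_i$ to a model with $M$ instances of $B$. Take twin contexts.

Let $g$ be the number of axioms (N2) of $U$ with a positive number. Only these have non-empty supports. Associate with each $X\subseteq\{1,\dots,M\}$ the vector
$$\bigl(\,|\{i\in X\mid a_i@c\in W_\alpha(h)\}|\,\bigr)_\alpha\in\{0,\dots,M\}^g .$$
Suppose $(M+1)^g<2^M$. Then two different sets $X$ and $Z$ have the same vector, and we may assume there is some $x\in X\setminus Z$. Put
$$Y=\{b_i@c,\ a_i'@c',\ b_i'@c'\mid i\in X\}\cup\{a_j@c\mid j\in Z\}.$$
By item 3 of Lemma 2, each anchor's support meets $Y$ only in its own slices. By item 2, the $b$-slices contribute equally to $W_\alpha(h)\cap Y$ and $W_\alpha(h')\cap Y$. The $a$-slices contribute equally by item 2 and the choice of $X$ and $Z$. So $\mathcal A^Y$ is consistent with the TBox, by Lemma 3.

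However, $\mathcal A^Y$ names $M$ different instances of $B$, namely $b_i$ for $i\notin X$ and $b'_i$ for $i\in X$. These exhaust $B$. It also contains $G(a_x)$, so one of them is an $R$-successor of $a_x$. This cannot be $b_i$ with $i\notin X$, because $S(a_x,b_i)$ holds. It cannot be $b'_i$ with $i\in X$, whose only $R$-predecessor is $a'_i\neq a_x$.

This contradiction shows that $g\geq M/\log_2(M+1)=\Omega(\sqrt M)$. By Fact 1, $g$ is at most linear in $|O|$, which gives both remaining bounds. ∎

The bounds for $k=2,3$ count restrictions, so they do not depend on how numbers are written. For ontologies without nominals, all three bounds already apply to a single context.

**Corollary 1 (Elimination of nominals).** *Every $\mathcal{SROIQ}$ TBox has a $\mathcal{SRIQ}$ ontology of triply exponential size that satisfies Definition 2 for families with one context. Triply exponential size is necessary in the worst case.*

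*Proof.* Theorem 1 gives the upper bound. The lower bound used several contexts only in Lemma 2, to obtain a model for copies of one ABox. The individuals of that ABox can be chosen outside $T$ and $O$. If $O$ is in $\mathcal{SRIQ}$, a disjoint union of copies of a model for one context is then such a model. ∎

### 6.3 Transitive Closure

The logic of [16] also has reflexive-transitive closure, which we write $P^*$. Let $\mathcal{SROIQ}^*$ extend $\mathcal{SROIQ}$ with concepts $\exists\eta.C$ and $\forall\eta.C$, where $\eta$ is a regular expression over roles.

**Theorem 4 (A TBox that cannot be shared).** *No $\mathcal{SROIQ}^*$ ontology shares the TBox*
$$G\sqsubseteq\exists R.\exists P^*.\{o\},\qquad \top\sqsubseteq{\leq}1\,R^-.\top,\qquad \top\sqsubseteq{\leq}1\,P^-.\top,\qquad \mathsf{Start}\sqsubseteq\forall P^-.\bot .$$

*Proof.* Suppose $O$ shares it. Apply the structural transformation to $O$, and replace each axiom $A\sqsubseteq\forall\eta.B$ by axioms that propagate the states of an automaton for $\eta$. What remains is a $\mathcal{SROIQ}$ ontology together with axioms $A\sqsubseteq\exists\eta.B$. The latter survive enlargement of roles, so we may replace the former by its normal form $U$.

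Choose automata without $\varepsilon$-transitions for the axioms $A\sqsubseteq\exists\eta.B$, with $s$ states in total. A *run* from an element and a state is a path that takes the automaton to a final state at an instance of the corresponding $B$.

Let $M>q+8s^2$. Let $\mathcal A$ describe a $P$-path $u_1,\dots,u_M$, where $u_M$ is $o$, and assert $\mathsf{Start}(u_1)$ and $G(a_1),\dots,G(a_M)$. All $2M$ individuals are declared different. Adding $R(a_i,u_i)$ gives a model. In every model, only the $u_i$ reach $o$ along $P$, so $G$ has at most $M$ instances.

Take twin contexts. In the pigeonhole step of Lemma 2, require also that $h$ and $h'$ have runs from the same states. For each of $h,h'$ and each such state, fix a shortest run. It repeats no pair of an element and a state, so it visits $\{h,h'\}$ at most $2s$ times. Over all these runs, at most $8s^2$ elements come immediately before or after such a visit. Choose a slice $y=a_i'@c'$ that is none of these and lies outside $W(h')$. Put $Y=\{y\}$.

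The proof of Lemma 3 shows that $\mathcal J^Y$ satisfies $U$ and the slicing of $\mathcal A^Y$. The fixed runs survive the exchange, as do all runs avoiding $h$ and $h'$. Any other run can be followed in $\mathcal J^Y$ up to its first visit to $\{h,h'\}$. It arrives in the same state, possibly at the other anchor, and a fixed run completes it.

So the axioms $A\sqsubseteq\exists\eta.B$ hold too, and $O$ is consistent with the slicing of $\mathcal A^Y$. But $\mathcal A^Y$ contains the path and $M+1$ different instances of $G$. This contradicts inconsistency preservation. ∎

## 7 Other Approaches

*NdTerms* [16] and the reduction of *contextualized knowledge repositories* to $\mathcal{SROIQ}$ [14] index the vocabulary by context, so their TBoxes grow with the number of contexts. In exchange, they allow different TBoxes in different contexts, which sharing does not address.

*Standpoint logic* over the two-variable fragment with counting is translated into that fragment by Gómez Álvarez and Rudolph [3]. Their translation preserves satisfiability of a whole knowledge base and numbers its worlds with unary predicates. The same numbering idea solves our problem cheaply when a bound on the number of contexts is known.

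**Proposition 3 (Boundedly many contexts).** *For every $\mathcal{SROIQ}$ TBox $T$ and every $\ell$, some $\mathcal{SROIQ}$ ontology of size polynomial in $|T|$ and $\ell$ satisfies Definition 2 for families with at most $2^\ell$ contexts.*

*Proof.* Normalize $T$ without eliminating role chains, and keep the chains among the base axioms. Add $X_j\sqsubseteq\forall V.X_j$ for fresh concept names $X_1,\dots,X_\ell$. For each individual $o$ and $1\leq j\leq\ell$, add
$$O_o\sqsubseteq D_{o,\ell},\quad D_{o,j}\sqsubseteq\exists P_{o,j}.D_{o,j-1},\quad D_{o,0}\sqsubseteq\{o\},\quad \top\sqsubseteq{\leq}1\,P_{o,j}^-.X_j\sqcap{\leq}1\,P_{o,j}^-.\neg X_j,$$
and require that the ends of a $P_{o,j}$-pair agree on $X_1,\dots,X_{j-1}$.

For soundness, give the contexts different bit strings, and add to the standard interpretation the tree of their prefixes for each $o$. Conversely, by induction on $j$, instances of $D_{o,j}$ that agree on $X_1,\dots,X_j$ are equal. So the $V$-class of an anchor has exactly one instance of each $O_o$, and its instances of $\mathsf{Part}$ form a model of that context. ∎

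*Data complexity results* come closest in technique. Pratt-Hartmann [12] fits given data into a model of a fixed two-variable sentence by solving linear constraints, and he shows in [13] that the logic stays decidable with one equivalence relation. These are decision procedures. Sharing requires the test to be carried out by a fixed ontology, in the spirit of the data-independent rewritings of Kaminski and Cuenca Grau [7]. Datalog rewritings are known for $\mathcal{ALCHOIQ}$ [9], but they use rules and negation outside DLs. To our knowledge, neither the existence of sharing ontologies for TBoxes with nominals nor their size has been studied before.

## 8 Discussion and Future Work

Renaming concepts and roles is unnecessary when contexts have a common $\mathcal{SROIQ}$ TBox: slicing the individuals is enough, after one rewriting of the TBox. That rewriting can be expensive. Proposition 3 and Corollary 1 locate the cost, which is incurred only if the number of contexts is left unbounded or the rewriting must avoid nominals. A single role disjointness axiom raises the worst-case cost for $\mathcal{SHOIQ}$ by a full exponential, although satisfiability remains in NExpTime.

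We proved entailment preservation only for instance assertions over concept names and for equalities. Conjunctive queries, and the role negation and concept products of [16], remain to be treated. It is also open whether one can decide if a given TBox with transitive closure can be shared.
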